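# Sharp Performance Guarantees from Pivotal and Surrounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline behavior distillation produces policies that imitate an expert only approximately, so their return depends on how well they recover from mistakes. For a policy with pivotal error $\epsilon$ and surrounding error $\epsilon_\mu$, Lei, Cheng and Tao bound the performance gap by $(\epsilon_\mu T+3)\epsilon TR_{\max}$, under an assumption on the state distributions. In this paper, we remove the assumption and determine the worst-case gap. Let $\omega$ measure how much the learner over-visits the expert's states; it is zero under the condition used in their proof. We prove the bound $(2\epsilon+4\omega+\min\{2,\epsilon T\}\epsilon_\mu)TR_{\max}$ for every pair of policies. This bound is linear in the horizon $T$ when $\epsilon T\ge2$, and all of its constants are optimal. We further show that, in an MDP with $n$ states, the last term shrinks by a factor of order $n$ divided by a logarithm. A matching construction determines the worst case up to constants for every $n\ge5$, provided $\epsilon_\mu$ is bounded away from one.

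## 1 Introduction

Offline behavior distillation (OBD) compresses a large offline reinforcement learning dataset into a few synthetic state-action pairs, from which a policy is then cloned [2]. The compression is lossy, and the cloned policy often reaches states that the expert never visits. The classical guarantee $\epsilon T^2R_{\max}$ [3] gives no credit for returning from such states.

Lei, Cheng and Tao [1] address this with two quantities. The *pivotal error* $\epsilon$ measures disagreement with the expert on the expert's states. The *surrounding error* $\epsilon_\mu$ measures failure to return to those states. Their main theorem bounds the gap by $(\epsilon_\mu T+3)\epsilon TR_{\max}$, which they use to explain the value of diverse data. Its proof requires that the learner never visit a pivotal state more often than the expert does. The bound also exceeds the trivial value $2TR_{\max}$ once $\epsilon\epsilon_\mu T>2$, which is the underfitting regime of interest for OBD.

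In this paper, we find how large the gap can actually be. A third quantity, the *overshoot* $\omega$, replaces the assumption. A short argument then gives the exact worst case over all MDPs. The extremal MDPs have many states, and our main technical step shows that this is necessary: a Markov chain with few states cannot confine its failures to recover to a short stretch of time.

Our contributions are the following.

- We prove a guarantee for arbitrary policies (Theorem 3). At $\omega=0$, it improves the bound of [1] for all parameter values and replaces the term $\epsilon\epsilon_\mu T^2$ by at most $2\epsilon_\mu T$. On finite state spaces it gains a further logarithmic factor.
- We prove matching lower bounds (Theorem 4). They match with exact constants for unrestricted state spaces, and in order for each number of states when $\epsilon_\mu$ is bounded away from one.
- We show that the assumption stated in [1], which is weaker than the one used in its proof, does not imply the claimed bound (Proposition 1). We also repair that statement (Corollary 1).

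## 2 Related Works

**Imitation Guarantees.** Quadratic compounding of errors is unavoidable in general [3, 5]. Linear bounds are known under a bounded expert advantage, with the error measured on the learner's states [4] or transferred by a global density ratio [6]. Foster et al. [7] control the gap by the Hellinger distance between trajectory laws. That bound is of order $TR_{\max}$ once the learner deviates with constant probability, even if it recovers at once. Value-weighted guarantees appear in [2] and recently in [8], while [9] uses recoverability to guide exploration. The closest work is [1], and we know of no later sharpening of its theorem. We take our two errors and the recursion for the surrounding probability from [1], and the first-disagreement argument from [3].

**Finite Markov Chains.** Standard perturbation bounds rely on ergodicity [10], which we do not assume. Our finite-state argument is closer to results showing that small chains cannot keep accurate time [15, 16] and to lower bounds for renewal sequences [14]. It borrows three classical ideas. Lemma 2 is a crude form of Turán's first main theorem on power sums [11], proved with Putzer's expansion [12]. The gap-filling step in Lemma 1 is modeled on Schnirelmann's sumset argument [13]. The finite-state lower bound uses a discrete version of the Erlang chain, which is extremal in [15].

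## 3 Preliminaries

**Reinforcement Learning.** We consider an MDP with countable state and action spaces, time-independent transitions, horizon $T\ge2$, and rewards satisfying $|r(s,a)|\le R:=R_{\max}$. The number of states is $n\le\infty$. Policies are stationary and may be stochastic, and $J(\pi)$ is the expected total reward. We write $d_*^t$ and $\hat d^t$ for the state distributions at step $t$ of the expert $\pi^*$ and the learner $\hat\pi$.

**Pivotal and Surrounding States.** Following [1], a state is *pivotal* if $d_*^t(s)>0$ for some $t\le T$, and *surrounding* otherwise. The two sets are $\mathcal S_e$ and $\mathcal S_\mu$. Put
$$\delta(s)=\tfrac12\sum_a|\hat\pi(a|s)-\pi^*(a|s)|,\qquad e_t=\sum_s d_*^t(s)\delta(s),$$
$$p_t=\hat d^t(\mathcal S_\mu),\qquad m_t=\mathbf P_{\hat\pi}(s_{t+1}\in\mathcal S_\mu\mid s_t\in\mathcal S_\mu),$$
with $m_t=0$ when $p_t=0$.

**Definition 1** ([1]). The pivotal error is $\mathcal E_e=\frac2T\sum_{t\le T}e_t$, and the surrounding error is $\mathcal E_\mu=\frac1T\sum_{t<T}m_t$.

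The definition of $\mathcal E_\mu$ in [1] is verbal, and this time average is the one used in its proof. Remark 1 treats the other natural reading.

## 4 Is the Existing Assumption Enough?

We first recall the earlier guarantees.

**Theorem 1** ([3], in the form given in [1]). *If $\mathcal E_e\le\epsilon$, then $|J(\pi^*)-J(\hat\pi)|\le\epsilon T^2R$.*

Two conditions appear in [1]. Write $\bar r(s)=\mathbb E_{a\sim\hat\pi(\cdot|s)}r(s,a)$.

**Assumption 1** (Reward-weighted). For all $t\le T$, $\sum_{s\in\mathcal S_e}(d_*^t(s)-\hat d^t(s))(R-\bar r(s))\ge0$.

**Assumption 2** (Domination). For all $t\le T$ and $s\in\mathcal S_e$, $\hat d^t(s)\le d_*^t(s)$.

**Theorem 2** (Main Theorem of [1]). *If $\mathcal E_e\le\epsilon$, $\mathcal E_\mu\le\epsilon_\mu$ and Assumption 2 holds, then $|J(\pi^*)-J(\hat\pi)|\le(\epsilon_\mu T+3)\epsilon TR$.*

This theorem is stated in [1] under Assumption 1, but its proof uses the stronger Assumption 2. The distinction matters.

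**Proposition 1.** *For every $0<\epsilon\le4/T$, there is a three-state MDP and a pair of policies satisfying Assumption 1, with $\mathcal E_e\le\epsilon$, $\mathcal E_\mu=0$ and gap $\frac12\lfloor T/2\rfloor\epsilon TR$. For $T\ge14$, this exceeds $3\epsilon TR$.*

*Proof.* The states are $g,v,y$, with rewards $R,R,-R$. The state $g$ is absorbing, and $y$ leads to $v$. At $v$, action 0 leads to $g$ or $v$ with equal probability, and action 1 leads to $y$. Start at $v$ with probability $\zeta=\epsilon T/4$, and at $g$ otherwise. The expert always plays 0, and the learner differs only by playing 1 at $v$.

Then $\mathcal S_e=\{g,v\}$, and every term in Assumption 1 vanishes. Since $e_t=\zeta2^{1-t}$, we have $\mathcal E_e\le\epsilon$. The only surrounding state leads to a pivotal state, so $\mathcal E_\mu=0$. With probability $\zeta$, the learner is at $y$ at every even step, so the gap is $2R\zeta\lfloor T/2\rfloor$. ∎

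Here the learner always recovers, but to a state that the expert rarely visits. Assumption 2 excludes this behavior at a high price: if the expert visits every state, it forces $\hat d^t=d_*^t$ for all $t$. We therefore quantify over-visiting instead of forbidding it.

## 5 Theoretical Analysis

In this section, we prove the main guarantee and then show that it cannot be improved.

**Definition 2.** Let $\omega_t=\sum_{s\in\mathcal S_e}(\hat d^t(s)-d_*^t(s))_+$. The *overshoot* is $\mathcal E_o=\frac1T\sum_{t\le T}\omega_t$.

Assumption 2 says exactly that $\mathcal E_o=0$. For $\epsilon\in(0,2]$, $\epsilon_\mu\in[0,1]$ and $\omega\ge0$, set
$$\alpha=\frac{\epsilon T}2,\qquad\beta=\epsilon_\mu T,\qquad\Omega=\omega T,\qquad\kappa=\min\{1,\alpha\},\qquad F=\alpha+\Omega,$$
$$\Lambda=\max\Big\{1,\ln\frac{\kappa\beta}F\Big\},\qquad\varphi_n=\min\Big\{1,\frac{216\,n}{(1-\epsilon_\mu)\Lambda}\Big\}.$$
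We take $\varphi_n=1$ if $n=\infty$ or $\epsilon_\mu=1$.

**Theorem 3 (Main Theorem).** *In an MDP with at most $n\le\infty$ states, any two policies with $\mathcal E_e\le\epsilon$, $\mathcal E_\mu\le\epsilon_\mu$ and $\mathcal E_o\le\omega$ satisfy*
$$|J(\pi^*)-J(\hat\pi)|\le2R\min\{\kappa T,\ 2\alpha+2\Omega+\kappa\beta\varphi_n\}.$$
*In particular,*
$$|J(\pi^*)-J(\hat\pi)|\le\big(2\epsilon+4\omega+\min\{2,\epsilon T\}\,\epsilon_\mu\varphi_n\big)TR.$$

Theorem 3 implies Theorems 1 and 2. The factor $\varphi_n$ comes from the following lemma.

**Lemma 1.** *Let $(X_t)$ be a time-homogeneous Markov chain on $n<\infty$ states, and let $B$ be a set with $X_1\notin B$ almost surely. Put $p_t=\mathbf P(X_t\in B)$,*
$$m_t=\mathbf P(X_{t+1}\in B\mid X_t\in B),\qquad f_t=\mathbf P(X_t\notin B,\ X_{t+1}\in B),$$
*with $m_t=0$ when $p_t=0$. Suppose that, for some $0<\kappa\le F$ and $\gamma\in(0,1)$,*
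$$\mathbf P(X_t\in B\text{ for some }t\le T)\le\kappa,\qquad\sum_{t<T}f_t\le F,\qquad\sum_{t<T}m_t\le\beta:=(1-\gamma)T.$$
*If $\Lambda:=\ln(\kappa\beta/F)>216n/\gamma$, then every $x\in B$ satisfies*
$$\sum_{t\le T}\mathbf P(X_t=x)\le\frac{216\,\kappa\beta}{\gamma\Lambda}.$$

**Proof Sketch.** Outside a set of $O(\beta)$ times, the chain leaves $B$ quickly, so it carries little mass in $B$. If $x$ is heavily occupied, a power-sum inequality shows that it is already occupied early. From then on, returns to $x$ spread its probability over time. Each time we lower a probability threshold by a constant factor, the number of times above it grows in proportion to the expected number of returns. There are about $\Lambda$ such thresholds and only $O(\beta)$ available times, which limits the number of returns. The full proof is in Appendix A.1.

*Proof of Theorem 3.* Start both policies from the same state. While they agree, couple their actions maximally and give them the same next state. The probability that they have agreed before step $t$ and are at $s$ is at most $d_*^t(s)$. So they first disagree at step $t$ with probability at most $e_t$, and they ever disagree with probability at most $\kappa$. Hence the gap is at most $2R\kappa T$, and the learner visits $\mathcal S_\mu$ by time $T$ with probability at most $\kappa$.

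Let $c_t=\min\{d_*^t,\hat d^t\}$ pointwise. Both $\hat d^t-c_t$ and $d_*^t-c_t$ have mass $p_t+\omega_t$. At step $t$, the common part $c_t$ contributes at most $2Re_t$ to the reward difference, and the remainders contribute at most $2R(p_t+\omega_t)$. Summing gives
$$|J(\pi^*)-J(\hat\pi)|\le2R\Big(F+\sum_{t\le T}p_t\Big).\tag{1}$$

Let $f_t=\mathbf P_{\hat\pi}(s_t\in\mathcal S_e,\ s_{t+1}\in\mathcal S_\mu)$ for $t<T$. If $d_*^t(s)>0$, the expert cannot move from $s$ into $\mathcal S_\mu$, so the learner does so with probability at most $\delta(s)$. On $\mathcal S_e$, the measure $\hat d^t$ is the sum of $c_t\le d_*^t$ and a remainder of mass $\omega_t$. Therefore $f_t\le e_t+\omega_t$, and $\sum_{t<T}f_t\le F$.

Since $p_1=0$, $p_{t+1}=m_tp_t+f_t$ and $p_t\le\kappa$, we obtain
$$\sum_{t\le T}p_t\le\sum_{t<T}f_t+\sum_{t<T}m_tp_t\le F+\kappa\beta.\tag{2}$$
With (1), this proves the theorem when $\varphi_n=1$. When $\varphi_n<1$, Lemma 1 applies to the learner's chain with $B=\mathcal S_\mu$ and $\gamma=1-\epsilon_\mu$. Summing it over $x\in\mathcal S_\mu$ gives $\sum_tp_t\le\kappa\beta\varphi_n$, and (1) finishes the proof. ∎

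**Remark 1.** Suppose "average" is instead read as the pooled frequency $\bar\epsilon_\mu=\sum_{t<T}m_tp_t/\sum_{t<T}p_t$, and $\bar\epsilon_\mu<1$. The first inequality in (2) gives $\sum_tp_t\le F/(1-\bar\epsilon_\mu)$. The gap is then at most $(\epsilon+2\omega)TR\,\big(1+\frac1{1-\bar\epsilon_\mu}\big)$.

Let $\Gamma_n$ be the supremum of $J(\pi^*)-J(\hat\pi)$ over all instances allowed in Theorem 3.

**Theorem 4 (Sharpness).**

*(a) For $T\ge7$,*
$$\Gamma_\infty\ge2R\min\{\kappa(T-5),\ 2\alpha+2\Omega+\kappa\beta\}.$$
*Thus Theorem 3 gives $\Gamma_\infty$ exactly whenever $2\alpha+2\Omega+\kappa\beta\le\kappa(T-5)$.*

*(b) There is a universal constant $c>0$ such that, for every $n\ge5$,*
$$\Gamma_n\ge cR\min\big\{\kappa T,\ F+\kappa\beta\min\{1,n/\Lambda\}\big\}.$$
*This matches Theorem 3 within a factor $O(1/(1-\epsilon_\mu))$.*

*Both bounds hold with two actions and a deterministic optimal expert.*

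The constructions are in Appendix A.2.

**Effect of $\epsilon_\mu$.** Take $\omega=0$, away from the saturation level in Theorem 4(a). For $\epsilon T\le2$, the worst gap is $(2+\epsilon_\mu T)\epsilon TR$, so the two errors multiply. For $\epsilon T\ge2$, it is $2(\epsilon+\epsilon_\mu)TR$, so they add with equal weight.

**Effect of the Number of States.** For $\omega=0$, $\epsilon T\le2$, $\epsilon_\mu\le1/2$ and $n\ge5$, Theorems 3 and 4 give
$$\Gamma_n=\Theta\left(\epsilon TR\left(1+\epsilon_\mu T\min\Big\{1,\frac n{\ln(e+\epsilon_\mu T)}\Big\}\right)\right).$$
As $\epsilon_\mu T\to\infty$, reaching the order $\epsilon\epsilon_\mu T^2R$ therefore requires order $\ln(\epsilon_\mu T)$ states, and that many suffice.

**Effect of the Original Dataset.** In [1], a high-quality dataset and a diverse dataset are modeled by the error pairs below, with $T=1000$ and $\omega=0$. Gaps are in units of $TR$, and the trivial bound is 2.

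| Dataset | $(\epsilon,\epsilon_\mu)$ | Theorem 2 | Exact worst case $\Gamma_\infty$ |
|---|---|---|---|
| High quality | $(0.01,\,0.5)$ | $5.03$ | $1.02$ |
| Diverse | $(0.1,\,0.2)$ | $20.3$ | $0.60$ |

The exact worst case favors the diverse dataset even before any distillation loss is added. The reversal described in [1] does appear when the high-quality dataset starts with a much smaller pivotal error. With $(10^{-4},0.5)$ in the first row, the two values are $0.0502$ and $0.60$. Adding a loss of $0.01$ to every error changes them to $1.0402$ and $0.64$.

Finally, Assumption 1 does give a guarantee once the density ratio on pivotal states is bounded. Unlike the bound in [6], this one needs no ratio bound on other states and no bound on the expert's advantage.

**Corollary 1.** *Suppose that $\mathcal E_e\le\epsilon$, $\mathcal E_\mu\le\epsilon_\mu$, Assumption 1 holds, and $\hat d^t\le Cd_*^t$ on $\mathcal S_e$ for all $t\le T$. Then*
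$$J(\pi^*)-J(\hat\pi)\le\big((1+C)\epsilon+\min\{2,\epsilon T\}\epsilon_\mu\big)TR.$$

The proof is in Appendix A.3.

## 6 Discussion and Limitation

**Discussion.** The results support the thesis of [1] that behavior away from the expert's states matters most under underfitting. Once $\epsilon T\ge2$, reducing the surrounding error improves the worst case as much as reducing the pivotal error. Where the learner returns also matters, since the overshoot enters with a coefficient that cannot be lowered.

**Limitations.** Like the surrounding error, the overshoot depends on the learner's own state distribution and cannot be read from expert data alone. The constant in $\varphi_n$ is large, so the finite-state gain is asymptotic. We do not determine the finite-state order when $\epsilon_\mu$ tends to one. Our results concern worst cases and make no claim about a particular distillation algorithm.

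## 7 Conclusion

We replaced the guarantee of [1] by one that holds for every pair of policies and has optimal constants. Under underfitting, the pivotal and surrounding errors contribute additively. On finite state spaces, the surrounding-error term improves by a further logarithmic factor, whose dependence on the number of states is tight when $\epsilon_\mu$ is bounded away from one.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We first record an extrapolation bound.

**Lemma 2.** *Let $Q$ be an $n\times n$ stochastic matrix, and let $b_j=\mathbf v^\top Q^j\mathbf v'$ for fixed vectors $\mathbf v,\mathbf v'$. Then $|b_j|\le3^j\max_{0\le i<n}|b_i|$ for all $j\ge0$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues with multiplicity, so $|\lambda_i|\le1$. Put $q_i(z)=\prod_{l\le i}(z-\lambda_l)$, with $q_0=1$. Then $zq_i=q_{i+1}+\lambda_{i+1}q_i$, and $q_n(Q)=0$ by the Cayley–Hamilton theorem. Induction gives $Q^j=\sum_{i<n}c_{j,i}q_i(Q)$, where
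$$c_{0,i}=\mathbb I(i=0),\qquad c_{j,-1}=0,\qquad c_{j+1,i}=\lambda_{i+1}c_{j,i}+c_{j,i-1}.$$
Hence $|c_{j,i}|\le\binom ji$. The polynomial $q_i$ has degree $i<n$, and the absolute values of its coefficients sum to at most $2^i$. The claim follows from $\sum_i\binom ji2^i\le3^j$. ∎

Fix $x\in B$ and let $P$ be the transition matrix. Write
$$w_t=\mathbf P(X_t=x),\qquad W=\sum_{t\le T}w_t,\qquad u_i=P^i(x,x),\qquad G=\sum_{i=0}^{T-1}u_i.$$
The strong Markov property at the first visit to $x$ gives $W\le\kappa G$. Suppose, for a contradiction, that
$$W>\frac{216\kappa\beta}{\gamma\Lambda}.\tag{3}$$

**Step 1: the mass lies on few times.** Redefine $m_T=0$ and put $o_t=(1-m_t)p_t$. Since $p_1=0$ and $p_{t+1}=p_t-o_t+f_t$ for $t<T$, we have $\sum_{t\le T}o_t\le F$.

Let $I=\{t\le T:m_t>1-\gamma/2\}$, and let $I^c$ be its complement in $\{1,\dots,T\}$. Using $1-\gamma\le(1-\gamma/2)^2$,
$$|I|\le\frac\beta{1-\gamma/2}\le\min\{2\beta,\ (1-\gamma/2)T\}.\tag{4}$$
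On $I^c$ we have $o_t\ge\gamma p_t/2$, so $\sum_{t\in I^c}p_t\le2F/\gamma$.

To handle periodicity, define the smoothed sequence $\bar w_t=\sum_{s=1}^t2^{s-t}w_s$. For $s\le t$, we have $w_s\le p_s\le p_t+\sum_{s\le l<t}o_l$. Also $\sum_{t>l}\sum_{s\le l}2^{s-t}\le2$ for each $l$. Therefore
$$\sum_{t\in I^c}\bar w_t\le2\sum_{t\in I^c}p_t+2\sum_{l\le T}o_l\le\frac{6F}\gamma.\tag{5}$$
Set
$$\eta_0=\frac{24F}{\gamma^2\beta},\qquad Z=\sum_{t\le T}\min\{1,\bar w_t/\eta_0\}.$$
By (4) and (5),
$$Z\le|I|+\frac{\gamma\beta}4\le\min\Big\{\frac{9\beta}4,\ \Big(1-\frac\gamma4\Big)T\Big\}.\tag{6}$$

**Step 2: some of the mass arrives early.** Put $\nu=n/\gamma\ge1$. Since $\kappa\le F$, we have $T\ge\beta\ge e^\Lambda\ge\Lambda>216\nu$. Thus $h=\lfloor T/(8\nu)\rfloor$ satisfies $h\ge T/(9\nu)$, and $N=\lceil T/h\rceil\le10\nu$. Let $T'=nh\le\gamma T/8$ and $W'=\sum_{t\le T'}w_t$.

Let the chain run beyond time $T$ if necessary. The block sums $b_j=\sum_{t=jh+1}^{(j+1)h}w_t$ have the form in Lemma 2 with $Q=P^h$, and $b_i\le W'$ for $i<n$. Hence
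$$W\le\sum_{j<N}3^jW'\le3^{10\nu}W'.$$
By (3), $W\ge Fe^\Lambda/\Lambda$. Using $\ln96\le5\nu$, $\ln(1/\gamma)\le\nu$ and $10\ln3\le11$, we get
$$\ln\frac{\gamma^2W'}{96F}\ge\Lambda-\ln\Lambda-18\nu\ge\frac\Lambda2.\tag{7}$$
The last inequality holds because $18\nu\le\Lambda/12$ and $\ln\Lambda\le\Lambda/4$.

Let $\eta_1=\max_{t\le T'}\bar w_t$. Since $\bar w_t\ge w_t$, (4) and (5) give $W'\le6F/\gamma+2\beta\eta_1$. By (7), $W'\ge12F/\gamma$, so $\eta_1\ge W'/(4\beta)$. Applying (7) again,
$$\ln(\eta_1/\eta_0)\ge\Lambda/2.\tag{8}$$

**Step 3: returns fill the gaps.** For $1\le j<T$, let $U_j=\sum_{i=0}^ju_i$. By the strong Markov property, any $j+1$ consecutive times contain at most $U_j$ visits to $x$ in expectation. Thus $G\le\lceil T/(j+1)\rceil U_j$, which gives $U_j\ge Gj/(2T)$.

The inequality $w_{t+i}\ge w_tu_i$ implies $\bar w_{s+i}\ge\bar w_su_i$. Also $\bar w_{s+1}\ge\bar w_s/2$. Consequently,
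$$\sum_{i=1}^j\bar w_{s+i}\ge\bar w_s\max\{\tfrac12,\ U_j-1\}\ge\frac{\bar w_sU_j}3\ge\bar w_s\frac{Gj}{6T}.\tag{9}$$

Fix $\eta\in[\eta_0,\eta_1]$. Call $t\le T$ *high* if $\bar w_t\ge\eta$, and *low* otherwise. There are at most $Z$ high times, and one of them is at most $T'$. By (6), the number of low times after the first high time is at least $T-T'-Z\ge\gamma T/8$.

These low times split into maximal runs $\{s+1,\dots,s+j\}$ with $s$ high. Applying (9) to every run gives
$$\sum_{t\le T:\ \bar w_t<\eta}\bar w_t\ge\eta\cdot\frac G{6T}\cdot\frac{\gamma T}8=\frac{\eta\gamma G}{48}.\tag{10}$$

**Step 4: integrate over the threshold.** Divide (10) by $\eta^2$ and integrate over $[\eta_0,\eta_1]$:
$$\frac{\gamma G}{48}\ln\frac{\eta_1}{\eta_0}\le\sum_{t\le T}\bar w_t\int_{\max\{\eta_0,\bar w_t\}}^\infty\frac{d\eta}{\eta^2}=Z.$$
By (6) and (8), $G\le216\beta/(\gamma\Lambda)$. Since $W\le\kappa G$, this contradicts (3). ∎

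### A.2 Proof of Theorem 4

Throughout, the actions are 0 and 1. The expert always plays 0 and earns $R$ at every step, so it is optimal. Unless stated otherwise, $r(s,0)=R$ and $r(s,1)=-R$, the learner plays 0, and both actions have the same transitions.

**Part (a).** First suppose that $2\alpha+2\Omega+\kappa\beta\le\kappa(T-5)$. Let $K_1$ and $K_2$ be independent random integers with means $\beta$ and $\Omega/\kappa$, each supported on the floor and ceiling of its mean.

The process starts at $g_1$ and follows a path $g_1,\dots,g_T$, with $g_T$ absorbing. We add the following detours.

- Action 1 at $g_1$ draws $(K_1,K_2)$ and enters a separate path for that value. This path has $1+K_1$ states of type $x$, followed by $K_2$ pairs of states of types $v$ and $y$. It rejoins the main path at $g_{3+K_1+2K_2}$. At a $v$-state, action 1 continues the detour, while action 0 leads to a new absorbing state.
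- Put $t_0=3+\lceil\beta\rceil+2\lceil\Omega/\kappa\rceil$ and $M=\lceil\alpha/\kappa-1\rceil$. For $t=t_0+2j$ with $0\le j<M$, action 1 at $g_t$ leads to a new $y$-state and then to $g_{t+2}$. There are no such detours when $\alpha\le1$.

The supposition ensures $t_0+2M\le T$. The learner plays 1 at all $x$-, $v$- and $y$-states. It plays 1 with probability $\kappa$ at $g_1$, and with probability $(\alpha-\kappa)/M$ at each of the $M$ later branching states. Its expected number of plays of action 1 is
$$\kappa(2+\beta+2\Omega/\kappa)+2(\alpha-\kappa)=2\alpha+2\Omega+\kappa\beta.$$
The gap is $2R$ times this number.

If $\Omega=0$, there are no $v$-states, the overshoot is zero, and $\sum_te_t=\alpha$. Transitions within $\mathcal S_\mu$ occur only between $x$-states. Their expected number is $\kappa\beta$, and they occur at times $2\le t\le1+\lceil\beta\rceil$, when $p_t=\kappa$. Hence $\sum_tm_t=\beta$, and the bound is attained.

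If $\Omega>0$, move initial mass $\eta$ from $g_1$ uniformly onto the $v$-states, which makes them pivotal. A learner started there never reaches an $x$-state. It therefore adds only to the denominators of the $m_t$, and $\sum_tm_t\le\beta$ still holds. Moreover,
$$\sum_te_t\le\alpha+\eta,\qquad\sum_t\omega_t\le\Omega+\eta T,$$
and the gap is at least $1-\eta$ times its previous value. Apply this construction with $\alpha$ and $\Omega$ multiplied by a common factor just below one, which preserves the supposition, and with $\eta$ small enough to meet the original constraints. Letting the factor tend to one and $\eta$ tend to zero proves the bound.

If the supposition fails, continuously decrease $(\alpha,\beta,\Omega)$ toward $(\kappa,0,0)$. This keeps $\kappa$ fixed, while $2\alpha+2\Omega+\kappa\beta$ decreases to $2\kappa\le\kappa(T-5)$. Use the construction at a point where it equals $\kappa(T-5)$.

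**Part (b).** We use three instances.

*Instance 1.* There is one state, and the learner plays 1 with probability $\alpha/T$. The gap is $2R\alpha$.

*Instance 2.* Start at $v$ with probability $\kappa$, and otherwise at an absorbing state $g$. At $v$, action 0 leads to $g$. Action 1 stays at $v$ with probability $1-1/\ell$ and otherwise leads to $g$, where $\ell=1+\Omega/\kappa$. The learner plays 1 at $v$.

There are no surrounding states, $\sum_te_t=\kappa$, and $\sum_t\omega_t\le\kappa(\ell-1)=\Omega$. The gap is
$$2R\kappa\ell\big(1-(1-1/\ell)^T\big)\ge R\kappa\min\{\ell,T\}\ge R\min\{\Omega,\kappa T\}.$$

Together these instances give $\Gamma_n\ge\frac R2\min\{\kappa T,F\}$. If $\Lambda<5$, then $\kappa\beta\le e^5F$ and we are done. It remains to obtain a gap of order $R\kappa\beta\min\{1,n/\Lambda\}$ when $\Lambda\ge5$.

*Instance 3.* Now $\beta\ge e^\Lambda$ and $F/\beta=\kappa e^{-\Lambda}\le\kappa/148$. Put
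$$k=\min\{n-4,\lfloor\Lambda\rfloor\},\qquad D=\Lambda+k+2,\qquad\theta=8(D+1)/\beta.$$
We have $\theta\le1$, because $8(2\Lambda+3)\le e^\Lambda$.

The states are $i,g,v,y,x_1,\dots,x_k$. The reward is $-R$ at the $x$-states and $R$ elsewhere. Start at $v$ with probability $\alpha/\beta$, and otherwise at $i$. The state $g$ is absorbing, and the other transitions are as follows.

- At $i$, action 0 leads to $g$, and action 1 leads to $v$ or $x_1$. Choose the learner's probability of action 1 so that total mass $\kappa/2$ takes it. Choose the transition so that mass $\Omega/\beta$ reaches $v$. The remaining mass $\xi\in[\kappa/4,\kappa/2]$ reaches $x_1$.
- Each $x_l$ advances to $x_{l+1}$ with probability $\theta$ and otherwise stays, where $x_{k+1}=g$.
- From $v$ or $y$, the process moves to $g$ with probability $1/\beta$. Otherwise $y$ moves to $v$, while $v$ stays under action 0 and moves to $y$ under action 1. The learner plays 1 at $v$ with probability $1/2$.

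The pivotal states are $i,g,v$, and $\sum_te_t\le\kappa/2+\alpha/2\le\alpha$. Only the mass sent from $i$ to $v$ can create overshoot. It stays in $\{v,y\}$ for $\beta$ steps on average, so $\sum_t\omega_t\le\Omega$.

We next bound the surrounding error. Let $t=j+2$ with $j\ge1$, and let $\mathcal X=\{x_1,\dots,x_k\}$. Conditional on remaining in $\{v,y\}$, the probability of being at $y$ starts at zero and evolves by $z\mapsto(1-z)/2$. It is therefore at least $1/4$ after the first step, and
$$\hat d^t(y)\ge\frac F{4\beta}\Big(1-\frac1\beta\Big)^{j+1}\ge\frac F{8\beta}e^{-2j/\beta}.$$
Markov's inequality applied to $2^{-\mathrm{Bin}(j,\theta)}$ gives
$$\hat d^t(\mathcal X)=\xi\,\mathbf P(\mathrm{Bin}(j,\theta)<k)\le\frac\kappa2\,2^ke^{-\theta j/2}.$$
The state $y$ always leads to a pivotal state, and $\theta\ge8/\beta$. Thus
$$m_t\le\min\{1,\hat d^t(\mathcal X)/\hat d^t(y)\}\le\min\{1,e^{D-\theta j/4}\}.$$
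With $m_1=0$ and $m_2\le1$, comparison with an integral yields
$$\sum_tm_t\le1+\frac{4(D+1)}\theta=1+\frac\beta2\le\beta.$$

Finally, for $0\le j\le k/(2\theta)$, Markov's inequality gives $\mathbf P(\mathrm{Bin}(j,\theta)<k)\ge1/2$. These times lie within the horizon, since $k/(2\theta)\le\beta/16\le T-2$. Using $D+1\le3\Lambda$ and $k\ge\min\{n,\Lambda\}/5$, the gap is at least
$$2R\cdot\frac\kappa8\cdot\frac k{2\theta}=\frac{R\kappa\beta k}{64(D+1)}\ge\frac{R\kappa\beta}{960}\min\Big\{1,\frac n\Lambda\Big\}.$$
Taking the best of the three instances proves (b). ∎

### A.3 Proof of Corollary 1

At step $t$, the expert's expected reward exceeds the learner's by at most $2Re_t+\sum_s(d_*^t-\hat d^t)(s)\bar r(s)$. Both distributions have mass one, so the last sum equals
$$-\sum_{s\in\mathcal S_e}(d_*^t-\hat d^t)(s)(R-\bar r(s))+\sum_{s\in\mathcal S_\mu}\hat d^t(s)(R-\bar r(s)).$$
By Assumption 1, this is at most $2Rp_t$. The density bound gives $f_t\le Ce_t$, so the argument for (2) gives $\sum_tp_t\le C\alpha+\kappa\beta$. Summing over $t$ bounds $J(\pi^*)-J(\hat\pi)$ by $2R((1+C)\alpha+\kappa\beta)$, as claimed. ∎
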